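\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\od}{\operatorname{od}}
\newtheorem{definition}{Definition}

\begin{document}
\begin{frontmatter}

\title{Classifying Multi-Group Ross-Macdonald Epidemics under Hard Infection Caps and Fumigation Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For one host and one mosquito population, parameter inequalities decide whether a Ross-Macdonald epidemic with infection caps is comfortable, comfortable-viable, viable or desperate. We treat any number of host groups and mosquito populations, with a positive contact matrix, a minimal fumigation level, and limits on the instantaneous and long-run mean effort. The first two cases are characterised exactly. For the other two we prove the following. If some strategy maintains the caps from a nonzero state, then the equilibrium of its mean input exceeds the host caps, measured in odds, by at most the factor $K=(1+\sqrt\Theta)^2/(4\sqrt\Theta)$ and the mosquito caps by at most $\Theta$, where $\Theta$ is the largest cross-ratio of the contact matrix. When budgets on the mean effort are allowed, $K$ is optimal for every such matrix. Equilibria thus give an exact four-case classification, for all rates, caps and budgets, if and only if the contact matrix has rank one.
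\end{abstract}

\begin{keyword}
State Constraints, Vector-Borne Disease, Infection Cap, Admissible Set, Robust Invariance, Budget Constraint
\end{keyword}

\end{frontmatter}

\section{Introduction}

Mosquito-borne diseases usually involve several groups of hosts and several populations of vectors, see \cite{HD88}. An authority that must keep prevalence below given caps then has to divide its fumigation effort between the populations, and also over time.

\cite{DS16} studied a cap on infected humans in the planar Ross-Macdonald model and found its viability kernel; \cite{SD19} added uncertainty. Using the theory of barriers, \cite{EALS20} included a cap on mosquitoes and the maximal robust positively invariant set (MRPI). Their main result sorts the planar system into four cases by means of inequalities on its parameters. In that setting maximal fumigation is always the best input. In higher dimensions, the comparison theorem of \cite{DGV20} allows one to discard inputs that are pointwise worse than others. It does not choose between two ways of spending the same budget.

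Whether a varying input can do better than its mean has been studied for other models. \cite{CGP07} compared the growth rates of periodic and averaged positive linear systems, and \cite{BRT20} treated scalar systems with an integral constraint on the input. Constant inputs are optimal for an occupancy model with a bottleneck, see \cite{SAMS19} and \cite{K19}, and for the ribosome flow model, see \cite{MM26}. We borrow from this literature the device of averaging the derivative of a function of the state, such as its logarithm. We know of no earlier bound on what varying inputs can gain under hard caps in a multi-group vector-borne model.

We consider a positive contact matrix $C$ of any size, with largest cross-ratio $\Theta$, and an input set that has a least element. The paper contributes the following.
\begin{itemize}
\item Under any input and from any nonzero state, the mean force of infection on each host group is at least $1/K$ times its equilibrium value for the mean input, where $K=(1+\sqrt\Theta)^2/(4\sqrt\Theta)$. For mosquitoes the factor is $1/\Theta$ (Proposition~\ref{prop_force}). Neither factor depends on the rates or on the number of groups.
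\item We characterise the comfortable and comfortable-viable cases, and separate the viable from the desperate case up to these factors (Theorem~\ref{thm_cases}).
\item For proportionate mixing, i.e.\ $C$ of rank one, all four cases are decided by explicit inequalities (Corollary~\ref{cor_rank_one}). The planar classification is the case of a $1\times1$ matrix with no budget.
\item With budgets on the mean effort, $K$ cannot be lowered for any $C$. With instantaneous limits alone and at least five groups, exactness still fails for suitable parameters whenever $C$ has rank above one (Theorem~\ref{thm_sharp}).
\end{itemize}

Section~\ref{sec_prelim} collects definitions and known facts, and Section~\ref{sec_RM} contains the analysis. Examples are given in Section~\ref{sec_example}, consequences for epidemic management in Section~\ref{sec_management}, and open questions in Section~\ref{sec_conclusion}.

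\section{Summary of Monotone Epidemic Models}\label{sec_prelim}

Inequalities between vectors or matrices are meant entrywise, $\mathbf 1$ is a vector of ones, and $\av{y}_T\triangleq\frac1T\int_0^Ty(t)\,dt$. The \emph{odds} of a proportion $s$ are $\od(s)\triangleq s/(1-s)$, with $\od(1)=\infty$.

Consider on $[0,1]^N$ the system
\begin{equation}\label{eq_general}
\dot x_g=f_g(x,u)\triangleq(1-x_g)(Bx)_g-d_g(u)x_g,
\end{equation}
$g=1,\dots,N$. Here $B$ is a nonnegative matrix, $(Bx)_g$ is the \emph{force of infection} on group $g$, and the \emph{removal rate} $d_g(u)$ is either a positive constant or a component of the input $u$. The constraint set is the box $G\triangleq[0,\bar x]$, with caps $\bar x\in\,]0,1]^N$.

Let $U\subset\,]0,\infty[^n$ be compact and convex, with a least element $u_{\min}$. Let $V\subset U$ be closed, with $u_{\min}\in V$. We write $\U$ for the set of measurable $u:[0,\infty[\,\to U$ such that all accumulation points of $\av{u}_T$, as $T\to\infty$, lie in $V$. Thus $U$ limits the instantaneous effort and $V$ the long-run mean effort. A typical budget is
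\[
V=\{v\in U: c^T(v-u_{\min})\le c_0\}.
\]
The choice $V=U$ imposes no condition on the mean and gives the usual class of inputs.

\begin{definition}
The \emph{admissible set} $\A$ consists of the initial states whose solution stays in $G$ for all $t\ge0$ for some $u\in\U$. The \emph{MRPI} $\M$ consists of those whose solution does so for every $u\in\U$.
\end{definition}

The two parts of the next theorem are classical. For the first, see \citet[Ch.~3]{S95} and, for measurable inputs, \cite{AS03}. The second is due to \cite{LY76}.

\begin{thm}\label{thm_known}
The cube $[0,1]^N$ is forward invariant, and:
\begin{itemize}
\item[(i)] If $x$, $x'$ are solutions with $B\le B'$, $u\ge u'$ and $x(0)\le x'(0)$, then $x(t)\le x'(t)$ for all $t\geq 0$. If $f(\xi,v)\le0$, the solution from $\xi$ with constant input $v$ is nonincreasing.
\item[(ii)] Let $B$ be irreducible, let the input be a constant $v$, and put $J(v)\triangleq B-\mathrm{diag}(d(v))$. If no eigenvalue of $J(v)$ has positive real part, all solutions tend to $0$. Otherwise all nonzero solutions tend to a single equilibrium in $]0,1[^N$.
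\end{itemize}
\end{thm}

We denote the limit in (ii) by $x^*(v)$, so that $x^*(v)=0$ in the first alternative. For irreducible $B$, and any input with values in $U$, a nonzero solution lies in $]0,1[^N$ for all $t>0$.

\begin{lem}\label{lem_constant}
Let $B$ be irreducible and $x^*(v)\in G$. There is a $\xi\in G$ with positive entries such that $[0,\xi]$ is forward invariant under every input $u\ge v$.
\end{lem}
\begin{pf}
By Theorem~\ref{thm_known}(i) it suffices to have $f(\xi,v)\le0$. If $x^*(v)\ne0$, take $\xi=x^*(v)$. Otherwise take a small positive Perron vector of $J(v)$, for which $f(\xi,v)\le J(v)\xi\le0$.
\end{pf}

The inequality below is that of Cassels, see \cite{W55}, combined with the Cauchy-Schwarz inequality. We include the short proof.

\begin{lem}\label{lem_cassels}
Let $q,q'$ be positive probability vectors with $\max_jq_j/q'_j\le\Theta\min_jq_j/q'_j$. Then $q\le\Theta q'$ and, for every positive vector $y$,
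\[
\Big(\sum_jq_jy_j\Big)\Big(\sum_j\frac{q'_j}{y_j}\Big)\ge\frac{4\sqrt\Theta}{(1+\sqrt\Theta)^2}.
\]
\end{lem}
\begin{pf}
The first claim holds because $\min_jq_j/q_j'\le1$. Put $R=\sqrt\Theta$, $t_j=\sqrt{q_j/q'_j}$ and $t_0=\min_jt_j$. Summing $q'_j(t_j-t_0)(Rt_0-t_j)\ge0$ gives
\[
(1+R)t_0\sum_j\sqrt{q_jq'_j}\ge1+Rt_0^2\ge2\sqrt R\,t_0 .
\]
The product in the statement is at least $(\sum_j\sqrt{q_jq'_j})^2$.
\end{pf}

\section{Analysis of the Multi-Group Ross-Macdonald Model}\label{sec_RM}

\subsection{The model}

Let $m_j$, $j=1,\dots,n$, and $h_i$, $i=1,\dots,k$, be the infected proportions of the mosquito populations and of the host groups. With $x=(m,h)$ and $\bar x=(\bar m,\bar h)$, we study
\begin{align}\label{eq_RM}
\begin{split}
\dot m_j&=H_j(h)(1-m_j)-u_jm_j,\\
\dot h_i&=M_i(m)(1-h_i)-\gamma_ih_i,\\
H_j(h)&\triangleq a_j\sum_iC_{ij}\beta_ih_i,\quad
M_i(m)\triangleq\alpha_i\sum_jC_{ij}b_jm_j .
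\end{split}
\end{align}
The \emph{contact matrix} $C$ counts the bites per unit time of population $j$ on group $i$. The same bites carry infection in both directions, so $C$ appears in both forces of infection. The constants $a_j$, $\alpha_i$ are susceptibilities divided by population sizes, $b_j$, $\beta_i$ measure infectiousness, and $\gamma_i$ is a recovery rate. All these constants and all $C_{ij}$ are positive, so \eqref{eq_RM} is of the form \eqref{eq_general} with $B$ irreducible. The input $u_j$ is the mortality rate of population $j$, fumigation included.

We set
\begin{equation}\label{eq_K}
\Theta\triangleq\max_{i,l,j,j'}\frac{C_{ij}C_{lj'}}{C_{ij'}C_{lj}},\qquad
K\triangleq\frac{(1+\sqrt\Theta)^2}{4\sqrt\Theta}.
\end{equation}
Then $1\le K\le\sqrt\Theta$, and $K=\Theta=1$ exactly when $C$ has rank one. We also have $K=1/(1-\tau^2)$, where $\tau$ is the contraction coefficient of $C$ in the sense of \cite{B57}.

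\subsection{Time averages}

Throughout this subsection we fix a measurable input with values in $U$, a nonzero solution $x$, and a sequence $T\to\infty$ along which
\[
\av{u}_T\to\hat u\in U,\qquad\av{x}_T\to\hat x=(\hat m,\hat h).
\]
All limits are taken along this sequence. We drop the subscript $T$, and a hat denotes the limit of an average. Discarding an initial time interval changes no limit, so we assume $x(0)\in\,]0,1[^{n+k}$. We write $(m^*,h^*)\triangleq x^*(\hat u)$.

The derivative of $\log m_j$ is $H_j(h)(1/m_j-1)-u_j$, and $\log m_j\le0$. The same applies to $\log h_i$. Hence
\begin{align}
\limsup\,\av{H_j(h)(1/m_j-1)}&\le\hat u_j,\label{eq_log_m}\\
\limsup\,\av{M_i(m)(1/h_i-1)}&\le\gamma_i.\label{eq_log_h}
\end{align}
At the equilibrium,
\begin{equation}\label{eq_equilibrium}
H_j(h^*)=\hat u_j\od(m_j^*),\qquad M_i(m^*)=\gamma_i\od(h_i^*).
\end{equation}

For the next two lemmas suppose that $x^*(\hat u)\ne0$. Put $y_j\triangleq m_j/m_j^*$ and $z_i\triangleq h_i/h_i^*$. Let $F_{ij}$ be proportional to $\beta_ih_i^*C_{ij}b_jm_j^*$, with $\sum_{i,j}F_{ij}=1$, and define
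\[
\pi_i\triangleq\sum_jF_{ij},\quad\rho_j\triangleq\sum_iF_{ij},\quad
q_{ij}\triangleq\frac{F_{ij}}{\pi_i},\quad p_{ij}\triangleq\frac{F_{ij}}{\rho_j}.
\]
The normalised forces of infection are
\[
\mu_i\triangleq\frac{M_i(m)}{M_i(m^*)}=\sum_jq_{ij}y_j,\quad
\nu_j\triangleq\frac{H_j(h)}{H_j(h^*)}=\sum_ip_{ij}z_i .
\]
By \eqref{eq_K}, Lemma~\ref{lem_cassels} applies to any two rows of $q$ and to any two columns of $p$. We shall also need
\begin{gather*}
w_i\triangleq\Big(\sum_j\frac{q_{ij}}{y_j}\Big)^{-1},\qquad s_i\triangleq\sum_jq_{ij}m_j^*,\\
D_i(w)\triangleq1-h_i^*+h_i^*w,\qquad e_i(w)\triangleq\frac{w}{D_i(w)} .
\end{gather*}
Here $e_i(w)$ is the value at which $z_i$ would settle if $\mu_i$ were held at $w$. For all $i$ and $l$,
\begin{equation}\label{eq_w}
w_i\le\mu_i,\qquad s_iw_i\le1,\qquad w_i\le K\mu_l .
\end{equation}
These follow, in order, from the inequality of harmonic and arithmetic means, from $m_j\le1$, and from Lemma~\ref{lem_cassels}.

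\begin{lem}\label{lem_lag}
Let $w(t)$ be continuous with $0<w(t)\le\mu_i(t)$, and let $A:\,]0,\infty[\,\to[0,\infty[$ be continuous and nonincreasing. Then
\[
\limsup\,\av{(e_i(w)-z_i)A(w)}\le0 .
\]
\end{lem}
\begin{pf}
Put $\epsilon=(1-h_i^*)/\gamma_i$. By \eqref{eq_equilibrium}, and since $h_i^*z_i<1$,
\begin{align*}
\epsilon\dot z_i&=\mu_i(1-h_i^*z_i)-(1-h_i^*)z_i\\
&\ge w(1-h_i^*z_i)-(1-h_i^*)z_i=(e_i(w)-z_i)D_i(w).
\end{align*}
The map $e_i$ is an increasing bijection from $]0,\infty[$ to $]0,1/h_i^*[$. On the latter interval, $\Phi\triangleq(A/D_i)\circ e_i^{-1}$ is continuous, nonnegative and nonincreasing. Therefore
\begin{align*}
(e_i(w)-z_i)A(w)&=(e_i(w)-z_i)D_i(w)\Phi(e_i(w))\\
&\le(e_i(w)-z_i)D_i(w)\Phi(z_i)\le\epsilon\,\Phi(z_i)\dot z_i .
\end{align*}
The integral of the last term over $[0,T]$ equals $\epsilon\int_{z_i(0)}^{z_i(T)}\Phi$, which is at most $\epsilon\,\Phi(z_i(0))/h_i^*$ for every $T$.
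\end{pf}

\begin{rem}
By Lemma~\ref{lem_lag}, nothing is gained on average from the lag with which hosts respond to the force of infection. This is why the recovery rates do not enter our bounds.
\end{rem}

\begin{lem}\label{lem_sum}
Let $X_i(w)\triangleq(1-s_iw)/D_i(w)$. Then
\begin{equation}\label{eq_key}
\limsup\Big\langle\sum_i\pi_iX_i(w_i)\Big\rangle\le\sum_i\pi_i(1-s_i).
\end{equation}
\end{lem}
\begin{pf}
Multiplying \eqref{eq_log_m} by $m_j^*/H_j(h^*)$ and using \eqref{eq_equilibrium}, we get
\[
\limsup\,\av{\nu_j(1/y_j-m_j^*)}\le1-m_j^* .
\]
We sum these inequalities with the weights $\rho_j$. The right-hand side becomes $\sum_i\pi_i(1-s_i)$. On the left,
\begin{align*}
\sum_j\rho_j\nu_j(1/y_j-m_j^*)&=\sum_{i,j}F_{ij}z_i(1/y_j-m_j^*)\\
&=\sum_i\pi_iz_i(1/w_i-s_i).
\end{align*}
Put $A_i(w)=\max\{1/w-s_i,0\}$. By \eqref{eq_w}, the last sum is $\sum_i\pi_iz_iA_i(w_i)$, and $e_i(w_i)A_i(w_i)=X_i(w_i)$. Lemma~\ref{lem_lag}, with $w=w_i$ and $A=A_i$, allows us to replace $z_i$ by $e_i(w_i)$.
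\end{pf}

\begin{prop}\label{prop_force}
For every host group $l$ and every mosquito population $j$,
\[
M_l(\hat m)\ge\frac{M_l(m^*)}{K},\qquad H_j(\hat h)\ge\frac{H_j(h^*)}{\Theta}.
\]
\end{prop}
\begin{pf}
There is nothing to prove if $x^*(\hat u)=0$. Otherwise we must show that $\hat\mu_l\ge1/K$ and $\hat\nu_j\ge1/\Theta$.

\emph{Hosts.} Since
\[
X_i(w)=-\frac{s_i}{h_i^*}+\frac{1+s_i(1-h_i^*)/h_i^*}{D_i(w)},
\]
each $X_i$ is convex and strictly decreasing on $[0,\infty[$, and so is $X\triangleq\sum_i\pi_iX_i$. The right-hand side of \eqref{eq_key} is $X(1)$. Jensen's inequality and $w_i\le K\mu_l$ give
\[
X(K\av{\mu_l})\le\av{X(K\mu_l)}\le\Big\langle\sum_i\pi_iX_i(w_i)\Big\rangle .
\]
In the limit $X(K\hat\mu_l)\le X(1)$, so $K\hat\mu_l\ge1$.

\emph{Mosquitoes.} If $\hat\nu_{j'}\ge1$ for some $j'$, then $p_{ij'}\le\Theta p_{ij}$ gives $\hat\nu_j\ge1/\Theta$. Suppose therefore that $\hat\nu_{j'}<1$ for all $j'$. We have $1/D_i=X_i+s_ie_i$. By \eqref{eq_key} and Lemma~\ref{lem_lag} with $A=1$,
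\begin{align*}
\limsup\Big\langle\sum_i\frac{\pi_i}{D_i(w_i)}\Big\rangle
&\le1+\sum_i\pi_is_i(\hat z_i-1)\\
&=1+\sum_{j'}\rho_{j'}m_{j'}^*(\hat\nu_{j'}-1)\le1 .
\end{align*}
Put $w=\max_iw_i$, $\eta=\sum_i\pi_ih_i^*$ and
\[
D(w)=\sum_i\pi_iD_i(w)=1-\eta+\eta w .
\]
Then $\sum_i\pi_i/D_i(w_i)\ge\sum_i\pi_i/D_i(w)\ge1/D(w)$, and so $\limsup\av{1/D(w)}\le1$. As $\eta w/D(w)=1-(1-\eta)/D(w)$, it follows that
\begin{equation}\label{eq_wD}
\liminf\,\av{w/D(w)}\ge1 .
\end{equation}
By Lemma~\ref{lem_cassels}, for every $j'$,
\[
\Big(\sum_ip_{ij}e_i(w)\Big)\Big(\sum_i\frac{p_{ij'}}{e_i(w)}\Big)\ge\frac1K .
\]
Averaging over $j'$ with the weights $\rho_{j'}$ turns the second factor into $\sum_i\pi_i/e_i(w)=D(w)/w$. Since $e_i(w/K)\ge e_i(w)/K$, we obtain
\[
\sum_ip_{ij}e_i(w/K)\ge\frac1{K^2}\,\frac{w}{D(w)} .
\]
By \eqref{eq_w}, $w/K\le\mu_i$ for all $i$. Lemma~\ref{lem_lag} with $A=1$ thus gives $\hat z_i\ge\limsup\av{e_i(w/K)}$. Together with \eqref{eq_wD}, this yields $\hat\nu_j\ge1/K^2\ge1/\Theta$.
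\end{pf}

\subsection{Characterisation of the sets}

We use the four cases of \cite{EALS20}, worded so that they exclude one another.

\begin{definition}
The system \eqref{eq_RM} is called:
\begin{itemize}
\item \emph{comfortable} if $\M=G$,
\item \emph{comfortable-viable} if $\{0\}\ne\M\ne G$,
\item \emph{viable} if $\M=\{0\}\ne\A$,
\item \emph{desperate} if $\A=\{0\}$.
\end{itemize}
\end{definition}

Let $G^+\supset G$ be the box of states that satisfy, for all $i$ and $j$,
\[
\od(h_i)\le K\od(\bar h_i),\qquad\od(m_j)\le\Theta\od(\bar m_j).
\]

\begin{thm}\label{thm_cases}
The system \eqref{eq_RM} is:
\begin{itemize}
\item[(a)] comfortable if and only if $f(\bar x,u_{\min})\le0$;
\item[(b)] comfortable-viable if and only if $x^*(u_{\min})\in G$ and $f(\bar x,u_{\min})\not\le0$;
\item[(c)] viable if $x^*(u_{\min})\notin G$ and $x^*(v)\in G$ for some $v\in V$;
\item[(d)] desperate if $x^*(v)\notin G^+$ for every $v\in V$.
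\end{itemize}
More precisely, if $u\in\U$ keeps a nonzero solution in $G$, then $x^*(\hat u)\in G^+$ for every accumulation point $\hat u$ of $\av{u}_T$. If $C$ has rank one, then $G^+=G$ and the conditions in (c) and (d) are also necessary.
\end{thm}
\begin{pf}
(a) If $f(\bar x,u_{\min})\le0$, then $G$ is invariant under every input, by Theorem~\ref{thm_known}(i). If some component of $f(\bar x,u_{\min})$ is positive, the solution from $\bar x$ with input $u_{\min}$ leaves $G$.

(b) A nonzero point of $\M$ stays in $G$ under $u_{\min}$ and tends to $x^*(u_{\min})$. With Lemma~\ref{lem_constant}, this shows that $\M\ne\{0\}$ if and only if $x^*(u_{\min})\in G$. Now use (a).

(c) We have just seen that $\M=\{0\}$. The constant input $v$ belongs to $\U$, so $\A\ne\{0\}$ by Lemma~\ref{lem_constant}.

(d) Let $u\in\U$ keep a nonzero solution in $G$, and let $\hat u\in V$ be an accumulation point of $\av u_T$. Pass to a subsequence along which $\av x_T$ converges as well. If $\bar h_i<1$, then $h_i\le\bar h_i$ and \eqref{eq_log_h} give $M_i(\hat m)\le\gamma_i\od(\bar h_i)$. By \eqref{eq_equilibrium} and Proposition~\ref{prop_force},
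\[
\gamma_i\od(h_i^*)=M_i(m^*)\le KM_i(\hat m)\le K\gamma_i\od(\bar h_i).
\]
In the same way, \eqref{eq_log_m} gives $\od(m_j^*)\le\Theta\od(\bar m_j)$ if $\bar m_j<1$. Caps equal to one impose nothing. Hence $x^*(\hat u)\in G^+$, which proves (d) and the sentence following it.

For rank one, $K=\Theta=1$. The four conditions then cover all possibilities, and the four cases are disjoint, so each condition is necessary.
\end{pf}

If $C$ has rank one, its factors can be absorbed into the other constants, so we may take $C_{ij}=1$. Put
\[
\varphi(s)\triangleq\sum_i\frac{\alpha_i\beta_i}{\gamma_i+\alpha_is}.
\]

\begin{cor}\label{cor_rank_one}
Let $C_{ij}=1$ for all $i,j$. Then $\A\ne\{0\}$ if and only if there are $s\ge0$ and $v\in V$ such that, for all $i$ and $j$,
\begin{gather}
\alpha_is\le\gamma_i\od(\bar h_i),\qquad a_js\varphi(s)\le v_j\od(\bar m_j),\label{eq_test_caps}\\
\varphi(s)\sum_j\frac{a_jb_j}{a_js\varphi(s)+v_j}\le1 .\label{eq_test_R}
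\end{gather}
Moreover, $\M\ne\{0\}$ if and only if these inequalities hold with $v=u_{\min}$ for some $s\geq0$.
\end{cor}
\begin{pf}
By Theorem~\ref{thm_cases}, it suffices to show that $x^*(v)\in G$ if and only if some $s\geq0$ satisfies \eqref{eq_test_caps}--\eqref{eq_test_R}. The equilibria for $v$ are the states with
\[
\od(h_i)=\frac{\alpha_is}{\gamma_i},\quad\od(m_j)=\frac{a_js\varphi(s)}{v_j},\quad s=\sum_jb_jm_j .
\]
The last equation means that $s=0$ or that equality holds in \eqref{eq_test_R}. Since $s\varphi(s)$ increases and $\varphi$ decreases to zero, the left-hand side of \eqref{eq_test_R} decreases strictly to zero. Thus \eqref{eq_test_R} holds exactly for $s\ge s^*\triangleq\sum_jb_jm_j^*(v)$. At $s=s^*$, \eqref{eq_test_caps} says that $x^*(v)\in G$, and it becomes more restrictive as $s$ grows.
\end{pf}

If only hosts are capped, one takes $s=\min_i\gamma_i\od(\bar h_i)/\alpha_i$ and minimises the left-hand side of \eqref{eq_test_R} over $V$. For convex $V$ this is a convex problem.

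\begin{rem}
Let $k=n=1$, $a_1=A_m$, $\alpha_1=A_h$, $b_1=\beta_1=C_{11}=1$ and $V=U=[u_{\min},u_{\max}]$. The condition $x^*(v)\in G$ reads
\begin{align*}
A_h(A_m+v)\bar m+\gamma v&\ge A_mA_h,\\
A_m(A_h+\gamma)\bar h+\gamma v&\ge A_mA_h .
\end{align*}
With $v=u_{\max}$ and $v=u_{\min}$ these are the inequalities of \cite{EALS20}, except that equality is allowed: the equilibrium then lies on a cap and is itself admissible. Also, their comfortable condition is stated with $u_{\max}$ but derived with $u_{\min}$. Part (a) agrees with the derivation.
\end{rem}

\subsection{Sharpness of the characterisation}

We now show that the gap between (c) and (d) is needed whenever $\Theta>1$. The examples use groups that respond slowly and hardly transmit, so that their caps only constrain time averages.

Split the groups into a \emph{core}, containing both hosts and mosquitoes, and the remaining \emph{observers}. If the infectiousness ($b_j$ or $\beta_i$) of each observer is set to zero, the core is by itself a system of the form \eqref{eq_RM}. For a constant input $v$, let $\lambda_g(v)$ be the force of infection on observer $g$ at the attracting equilibrium of this core.

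Multiplying the equation of an observer by $\sigma>0$ rescales $(\alpha_i,\gamma_i)$, or else $a_j$ and the $j$-th coordinate of $U$ and $V$. It gives another system \eqref{eq_RM} with the same $C$. We write inputs and removal rates in the units used before this rescaling.

\begin{lem}\label{lem_slow}
Suppose that only observers have caps below one. Let $v^0,v^1\in U$ and $\theta\in\,]0,1[$ satisfy $v^\theta\triangleq(1-\theta)v^0+\theta v^1\in V$ and, for each capped observer $g$,
\begin{equation}\label{eq_slow}
(1-\theta)\lambda_g(v^0)+\theta\lambda_g(v^1)<\od(\bar x_g)\,d_g(v^\theta).
\end{equation}
Then there are $\sigma,\delta>0$ with the following property. If all observers have infectiousness $\delta$ and the equations of the capped ones are multiplied by $\sigma$, then $\A\ne\{0\}$ and, for every observer $g$ and $v\in U$,
\begin{equation}\label{eq_slow_static}
\od(x_g^*(v))\ge\lambda_g(v)/d_g(v).
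\end{equation}
\end{lem}
\begin{pf}
Choose $\eta_g\in\,]0,\bar x_g[$ so that \eqref{eq_slow} holds with $\eta_g$ in place of $\bar x_g$. Start the capped observers at $\eta_g$ and all other groups at $1$. Apply the $T$-periodic input that equals $v^0$ on $[0,(1-\theta)T[$ and $v^1$ on $[(1-\theta)T,T[$. It belongs to $\U$.

First let $\delta=0$. During each of the two phases, the core stays below the solution that starts from $\mathbf 1$ at the beginning of the phase. That solution tends to the corresponding equilibrium. For large $T$, the mean $L_g$ over $[0,T]$ of the force of infection on $g$ is therefore less than $\od(\eta_g)d_g(v^\theta)$. Fix such a $T$, and note that $L_g$ does not depend on $\sigma$. As $\sigma\to0$, we have $x_g(t)=\eta_g+O(\sigma)$ on $[0,T]$ and
\[
x_g(T)-\eta_g=\sigma T(1-\eta_g)\big(L_g-\od(\eta_g)d_g(v^\theta)\big)+O(\sigma^2).
\]
Fix $\sigma$ so small that $x_g<\bar x_g$ on $[0,T]$ and $x_g(T)<\eta_g$ for every capped $g$. By continuous dependence on parameters, these strict inequalities persist for small $\delta>0$. Then $x(T)\le x(0)$, and Theorem~\ref{thm_known}(i) gives $x(t+T)\le x(t)$ for all $t$. The solution thus never leaves $G$.

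Comparing the solutions from $\mathbf 1$ for $\delta>0$ and $\delta=0$ shows that the force of infection on $g$ at $x^*(v)$ is at least $\lambda_g(v)$. This is \eqref{eq_slow_static}.
\end{pf}

\begin{thm}\label{thm_sharp}
Let $C$ be any positive matrix of rank at least two.
\begin{itemize}
\item[(i)] For each $K'\in[1,K[$ there is a viable system \eqref{eq_RM} with contact matrix $C$, with boxes $V\subset U$, and with a cap on a single host group $l$, such that $\od(h_l^*(v))>K'\od(\bar h_l)$ for every $v\in V$.
\item[(ii)] If $k+n\ge5$, there is a viable system \eqref{eq_RM} with contact matrix $C$ and $V=U$ such that $x^*(v)\notin G$ for every $v\in U$.
\end{itemize}
\end{thm}
\begin{pf}
Label the groups so that $C_{11}C_{22}/(C_{12}C_{21})=\Theta$, and put $R=\sqrt\Theta>1$. Constants and caps that are not specified below equal one, apart from the changes made in Lemma~\ref{lem_slow}. In both parts $x^*(u_{\min})\notin G$ will follow from the stated property, so that $\M=\{0\}$.

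(i) The core consists of host group 1 and mosquito populations 1 and 2. For small $\varepsilon>0$ put
\[
(\tilde m_1,\tilde m_2,\tilde h)=(\varepsilon,R\varepsilon,\varepsilon^2),\qquad
(\chi_1,\chi_2)=\frac{(R,1)}{1+R},
\]
and, for $j=1,2$,
\[
a_jC_{1j}=\frac{\od(\tilde m_j)}{\tilde h},\qquad b_jC_{1j}=\frac{\chi_j\od(\tilde h)}{\tilde m_j}.
\]
Then $(\tilde m_1,\tilde m_2,\tilde h)$ is the equilibrium of the core for $v=\mathbf1$. Since $b_1C_{11}=\Theta b_2C_{12}$, we have $C_{21}b_1=C_{22}b_2$. We may thus choose $\alpha_2$ so that the core exerts the force $m_1+m_2$ on host group 2. Write $\lambda$ for $\lambda_g$ of this observer. Let
\begin{align*}
\kappa\triangleq\sum_{j=1}^2a_jb_jC_{1j}^2&=\sum_{j=1}^2\frac{\chi_j}{(1-\tilde m_j)(1-\tilde h)}\\
&=1+\frac{2R\varepsilon}{1+R}+O(\varepsilon^2).
\end{align*}
Take $U=[\varepsilon,\kappa]^n$, $V=[\varepsilon,1]^n$, $v^0=\kappa\mathbf1$, $v^1=\varepsilon\mathbf1$ and $\theta=(\kappa-1)/(\kappa-\varepsilon)$, so that $v^\theta=\mathbf1$.

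A positive equilibrium of the core for $v^0$ would satisfy $m_j<a_jC_{1j}h_1/\kappa$, and hence $h_1<\sum_{j=1}^2b_jC_{1j}m_j<h_1$. So $\lambda(v^0)=0$. Also $\lambda(v^1)<2$. Thus \eqref{eq_slow} holds for the cap given by $\od(\bar h_2)=2\theta$, and Lemma~\ref{lem_slow} provides a system with $\A\ne\{0\}$. For $v\in V$, Theorem~\ref{thm_known}(i) gives $\lambda(v)\ge\lambda(\mathbf1)=(1+R)\varepsilon$. By \eqref{eq_slow_static},
\[
\frac{\od(h_2^*(v))}{\od(\bar h_2)}\ge\frac{(1+R)\varepsilon}{2\theta}.
\]
As $\varepsilon\to0$, the right-hand side tends to $(1+R)^2/(4R)=K$.

(ii) The core now consists of mosquito population 1 and host groups 1 and 2. Choose $\beta_i=1/C_{i1}$ for $i=1,2$, $\alpha_1=1/C_{11}$, $\alpha_2=\Theta/C_{21}$ and $a_2=C_{11}/C_{12}$. The forces exerted by the core are
\[
H_1=h_1+h_2,\quad H_2=h_1+\Theta h_2,\quad M_1=m_1,\quad M_2=\Theta m_1 .
\]
For $0<v_1<1+\Theta$ the core has a positive equilibrium, at which
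\[
h_1=\frac{h_2}{\Theta-(\Theta-1)h_2},\qquad v_1=1+\Theta-2h_1-(1+\Theta)h_2 .
\]
So $v_1$ is a strictly concave and strictly decreasing function of $h_2$, and the same is true of its inverse. The force on mosquito population 2,
\[
\lambda(v_1)=\tfrac12(1+\Theta-v_1)+\tfrac12(\Theta-1)h_2,
\]
is therefore strictly concave and strictly decreasing on $[1,2]$.

Pick a fifth group $g$. The force $\lambda_g(v_1)$ on it is continuous and strictly decreasing on $[1,2]$, because $m_1$, $h_1$ and $h_2$ are. Choose its cap so that
\[
\tfrac12\big(\lambda_g(1)+\lambda_g(2)\big)<\od(\bar x_g)<\lambda_g(1),
\]
and then $c\in\,]1,2[$ with $\lambda_g>\od(\bar x_g)$ on $[1,c]$. Let $\ell$ be the affine function with $\ell(1)=\lambda(1)+2\varepsilon$ and $\ell(2)=\lambda(2)-\varepsilon$. For small $\varepsilon>0$, it is positive and decreasing on $[1,2]$, and $\ell(c)<\lambda(c)$ by strict concavity. Hence $\ell<\lambda$ on $[c,2]$. Take $\bar m_2=1/2$, and let $V=U$ be the triangle
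\[
v_1\ge1,\qquad\ell(2)\le v_2\le\ell(v_1),\qquad v_j=1\ \ (j\ge3).
\]
Let $v^0$ and $v^1$ be the vertices with $(v_1,v_2)=(1,\ell(1))$ and $(2,\ell(2))$, and let $\theta=1/2$. Then \eqref{eq_slow} holds for both capped observers, so Lemma~\ref{lem_slow} gives $\A\ne\{0\}$. By \eqref{eq_slow_static}, $x^*(v)$ violates the cap on $g$ if $v_1\le c$, and the cap on $m_2$ if $v_1\ge c$.
\end{pf}

\begin{rem}
Fix a positive matrix $C$. Theorem~\ref{thm_cases} and Theorem~\ref{thm_sharp}(i) with $K'=1$ show that the test ``$\A\ne\{0\}$ if and only if $x^*(v)\in G$ for some $v\in V$'' is valid for all rates, caps and sets $U$, $V$ exactly when $C$ has rank one.
\end{rem}

\section{Numerical Example}\label{sec_example}

We take the dengue parameters used by \cite{EALS20}: $A_m=0.076608$, $A_h=0.0722633$ and $\gamma=0.1$. There is one human group, with cap $\bar h$, and there are two uncapped mosquito populations. For illustration we let them cause $64\%$ and $36\%$ of the transmission, so that $a_j=A_m$, $b_1=0.64A_h$, $b_2=0.36A_h$ and $\alpha_1=\beta_1=C_{1j}=1$. Let $U=[0.0333,1]^2$ and $V=\{v\in U:v_1+v_2\le0.1\}$.

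Condition \eqref{eq_test_R} becomes
\[
A_m(1-\bar h)\sum_{j=1}^2\frac{b_j}{A_m\bar h+v_j}\le\gamma .
\]
By the Cauchy-Schwarz inequality it requires
\[
1.96A_mA_h(1-\bar h)\le\gamma(2A_m\bar h+0.1).
\]
Equality holds at $\bar h\approx0.0325$, where the condition is met by $v\approx(0.0575,0.0425)\in V$. With rounded thresholds, the system is desperate for $\bar h<0.0325$, viable up to $0.167$, comfortable-viable up to $0.419$, and comfortable beyond. The equal split $v=(0.05,0.05)$ needs $\bar h\ge0.0406$. A better allocation thus lowers the smallest sustainable cap by a fifth. Pulsing cannot lower it further, although $U$ allows very strong pulses.

For a matrix of rank two, consider two districts whose residents receive a fraction $p\le1/2$ of their bites in the other district. The rows of $C$ are proportional to $(1-p,p)$ and $(p,1-p)$, which gives $K=1/(4p(1-p))$. Let $p=0.3$, so that $K\approx1.19$. If every constant allocation in $V$ leaves the equilibrium prevalence of some district above $1.19\%$, then no strategy keeps both districts at or below $1\%$ once the disease is present.

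\section{Management of Epidemics under a Budget}\label{sec_management}

Theorem~\ref{thm_cases} reduces the first planning decision to a question about equilibria. Below, $\xi$ is the vector of Lemma~\ref{lem_constant}, which is the endemic equilibrium whenever one exists.
\begin{itemize}
\item If $f(\bar x,u_{\min})\le0$, minimal fumigation suffices on all of $G$.
\item If $x^*(u_{\min})\in G$, it suffices on the box $[0,\xi]$.
\item If $x^*(v)\in G$ for some $v\in V$, the constant input $v$ maintains the caps on the corresponding box $[0,\xi]$.
\item If no $x^*(v)$, $v\in V$, lies in $G^+$, the caps or the budget must be raised.
\item In the remaining situation, which does not arise for proportionate mixing, a constant input maintains the relaxed caps $G^+$ on a box of initial states. A varying input may be able to maintain the original ones.
\end{itemize}
These statements concern whether the caps can be sustained at all. Even for proportionate mixing, we do not claim that constant inputs suffice at every point of $\A$.

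\section{Conclusion}\label{sec_conclusion}

We extended the four-case classification of the Ross-Macdonald model to any number of groups with positive contacts, under instantaneous and mean limits on fumigation. It is exact for proportionate mixing. For any other positive contact matrix, equilibria separate the viable from the desperate case up to the factors $K$ and $\Theta$, and the host factor $K$ is optimal when budgets on the mean are allowed. We have not determined the best factor for mosquito caps, nor the best host factor when $V=U$, nor whether exactness holds for $k=n=2$ and $V=U$. A description of the barrier of $\A$ under a shared budget is also left for future work.

\end{document}
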